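\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Def}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ER}{\operatorname{ER}}
\newcommand{\Bern}{\operatorname{Bern}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tv}[1]{\left\|#1\right\|_{TV}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\tO}{\widetilde O}
\newcommand{\one}{\mathbf{1}}

\title{Walking and vanishing: When Markovian edge noise becomes independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

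\begin{document}
\maketitle

\begin{abstract}
In the edgelighter model of Li, Levin, Zhao and Lyzinski, a random walker corrupts a graph $G_0$ by randomly switching the vertex pairs that it crosses. We ask whether an observer of $G_0$ and $G_t$ can tell that the noise was made by a walker. For an Erd\H{o}s--R\'enyi graph of any density, we show that the total variation distance between edgelighter noise and edge-independent noise is $\erf(\eps\sqrt n/4)+o(1)$, where $\eps$ is an explicit single-edge quantity. The formula holds at all times $t\ge n^{1+\eta}$ and for all switching probabilities whose sum is bounded away from $2$. In the standard dense model the walker becomes undetectable after $\frac18n^2\log n$ steps, with an explicit cutoff profile. At densities $o(n^{-1/2})$ it is undetectable throughout. The trace of a random walk on $K_n$ becomes an Erd\H{o}s--R\'enyi graph, in total variation, at a quarter of its edge cover time. These results rest on a structure theorem: well before the walker vanishes, its noise is equivalent to independent noise whose rates are modulated by hidden Gaussian vertex weights. As an application, we transfer the sharp exact matching threshold for correlated Erd\H{o}s--R\'enyi graphs to the edgelighter at every density $n^{-1}\log n\ll p\le1/2$.
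\end{abstract}

\section{Introduction}

Two observations of one network seldom agree, and inference from the pair requires a model for their disagreement. In graph matching, the usual model corrupts each vertex pair independently \cite{PG}. A precise theory has been built on this assumption, including sharp information-theoretic thresholds \cite{WXY,DD} and efficient algorithms \cite{MWXY}. Errors that spread through a network are not independent, however, and it is unclear how much of the theory applies to them.

Li, Levin, Zhao and Lyzinski \cite{LLZL} proposed the edgelighter walk as a tractable model of such errors. For dense Erd\H{o}s--R\'enyi graphs they showed that the vertex correspondence is approximately recoverable up to time $cn^2\log n$ when $c<1/5$, and is lost by time $4n^2\log n$. They suspected that the dependence between edges weakens with time, and conjectured that matching fails at the same order of edge correlation as under independent noise.

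Our question concerns the noise itself. \emph{Given $G_0$ and $G_t$, correctly aligned, can any test tell that the errors lie along a walk?} When no test can, every high-probability statement about independent noise also holds for the edgelighter. We compute the asymptotic performance of the best test, and we describe the form that the dependence takes before it disappears.

\subsection{Notation}

The vertex set is $V=\{1,\dots,n\}$, and a \emph{pair} is an element of $\binom V2$. All limits are as $n\to\infty$, and parameters may depend on $n$ unless they are called fixed. We write $f\asymp g$ for $f=\Theta(g)$, and $f=\tO(g)$ if $|f|\le g\log^Cn$ for a constant $C$ and all large $n$. The all-ones vector is $\one$. With $\Phi$ the standard normal distribution function, $\erf(x)=2\Phi(\sqrt2x)-1$.

\subsection{The Graph Matching Problem}

Suppose that we observe $G_0$ and a copy of $G_t$ whose labels have been shuffled by a uniformly random permutation. An estimator achieves \emph{exact recovery} if it returns this permutation with probability $1-o(1)$. The Graph Matching Problem (GMP) asks for the relabelings that minimize the number of pairs on which the two graphs disagree. Following \cite{LLZL}, the graphs are \emph{$\beta$-anonymized} if, with probability $1-o(1)$, some solution of the GMP misplaces more than $n^\beta$ vertices.

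\subsection{Random Graph and Error Models}

Unless stated otherwise, $G_0\sim\ER(n,p)$, independently of the noise. Each pair carries a lamp, which is on when the pair is an edge. A \emph{visit} to a pair switches its lamp off with probability $q_1$ if it is on, and on with probability $q_2$ if it is off. Our three noise models differ only in how the visits are allocated.

\begin{Def}[Standard Edgelighter Walk \cite{LLZL}]
Let $L_0,L_1,\dots$ be independent and uniform on $V$. At step $s\ge1$ the pair $\{L_{s-1},L_s\}$ is visited, unless $L_{s-1}=L_s$, in which case nothing happens. We write $G_t$ for the graph after $t$ steps and $\sW$ for the law of $(G_0,G_t)$.
\end{Def}

\noindent The expected number of visits to a given pair is $\lambda=2t/n^2$.

\begin{Def}[Independent and Vertex-Weighted Noise]
For an array $\mu=(\mu_e)$, let $\sP_\mu$ be the joint law of the initial and final graphs when the pairs $e$ receive independent Poisson$(\mu_e)$ numbers of visits.
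\begin{enumerate}
\item[i.] \emph{Independent noise} is the law $\sI=\sP_\mu$ with $\mu_e=\lambda$ for all $e$.
\item[ii.] \emph{Vertex-weighted noise} is the mixture $\sH=\E\,\sP_{\mu(\zeta)}$, where $\zeta\sim N(0,I_n)$ and
\[
\mu_{uv}(\zeta)=\lambda\,\Big|1+\frac{\zeta_u}{\sqrt{n\lambda}}\Big|\,\Big|1+\frac{\zeta_v}{\sqrt{n\lambda}}\Big| .
\]
\end{enumerate}
\end{Def}

\noindent We call $q_2=p=1-q_1$ the \emph{resampling case}. This is the case analyzed in \cite{LLZL}, and in it $\sI$ is the correlated Erd\H{o}s--R\'enyi model with density $p$ and correlation $e^{-\lambda}$.

\section{Walking and Vanishing}
\label{sec:vanish}

Our aim is to compute $\tv{\sW-\sI}$. The answer depends on how much a single lamp reveals about its number of visits. Put
\[
\kappa=q_1+q_2,\qquad \rho=e^{-\kappa\lambda},\qquad r=\frac{1-\rho}{\kappa}.
\]

\begin{Def}[Visibility]
The \emph{visibility} of the walk at time $t$ is
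\begin{equation}\label{eq:eps}
\eps=\frac{\lambda\rho^2}{r}\left(\frac{p\,q_1}{1-q_1r}+\frac{(1-p)\,q_2}{1-q_2r}\right).
\end{equation}
\end{Def}

\noindent Under $\sI$, this is the fraction of the variance of a pair's visit count that is explained by the initial and final states of its lamp. Throughout, we fix an arbitrarily small $\eta\in(0,1/4)$ and assume
\begin{equation}\label{eq:A}
0<\kappa\le2-\eta,\qquad t\ge n^{1+\eta}.
\end{equation}

Two lines of earlier work are close to our question. The first compares the \emph{trace} of a random walk, meaning its set of traversed edges, with a random graph one property at a time. Examples are quasirandomness \cite{BL}, Hamiltonicity and connectivity \cite{FKMP}, and the appearance of small subgraphs \cite{KM}. The second compares whole distributions, for marks placed on vertices. Miller and Peres \cite{MP} find when the lamps of a lamplighter become uniform. Miller and Sousi \cite{MS} and Pr\'evost, Rodriguez and Sousi \cite{PRS} study when the unvisited vertices of a torus resemble an independent sample, and Berger and Peres \cite{BP} ask whether a walker's trail in a random scenery can be detected. In our problem the lamps are far from stationary and the presence of noise is obvious. Only the way in which it was produced is in doubt.

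The main tool is an exact identity for a slight modification of the walk. Take $t$ segments, glue their $2t$ ends in pairs uniformly at random, and give each of the $t$ junctions an independent uniform label from $V$. If the ends of segment $i$ receive the labels $v_{2i-1}$ and $v_{2i}$, the \emph{glued multigraph} has the edges $\{v_{2i-1},v_{2i}\}$, $1\le i\le t$. It is a union of closed walks, whose expected number is $O(\log t)$. The following lemma is proven in Appendix~\ref{app:exact}.

\begin{lem}\label{lem:exact}
Let $T\sim\operatorname{Gamma}(t+\frac12,1)$, let $g$ be an independent standard Gaussian vector in the hyperplane $\one^\perp$, and put $x=\sqrt{2T/n}\,\one+g$. Given $x$, draw $v_1,\dots,v_{2t}$ independently with probabilities proportional to $(|x_v|)_{v\in V}$, conditioned on every vertex appearing an even number of times. Then $(v_i)$ has the same law as the sequence of labels of the glued multigraph.
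\end{lem}

\noindent This is a fixed-length, complete-graph form of a known principle: given the square of the Gaussian free field, the edge crossings of a loop soup are independent Poisson variables conditioned on even degrees. See Le Jan \cite{LJ}, Werner \cite{We}, and Lupu and Werner \cite{LW}. Our work lies in showing that the lamps reveal neither the gluing, nor the parity constraint, nor the fixed length, and in determining when they reveal the Gaussian field.

\section{Visibility in the Erd\H{o}s--R\'enyi Setting}

We first state the structure theorem, which is proven in Appendix~\ref{app:structure}.

\begin{thm}\label{thm:structure}
Assume \eqref{eq:A}. If $\eps\le n^{-\eta}$, then $\tv{\sW-\sH}=o(1)$.
\end{thm}

\noindent Thus, once the visibility is polynomially small, all that remains of the Markovian structure is that some vertices are slightly noisier than others. Our main result, proven in Appendix~\ref{app:main}, needs no assumption on $\eps$.

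\begin{thm}\label{thm:main}
Uniformly over all $p,q_1,q_2\in[0,1]$ and $t$ satisfying \eqref{eq:A},
\[
\tv{\sW-\sI}=\erf\left(\frac{\eps\sqrt n}{4}\right)+o(1).
\]
\end{thm}

\noindent The formula has a simple interpretation. A walker that enters a vertex must also leave it, which doubles the variance of the number of visits to the pairs at that vertex. The lamps retain a fraction $\eps$ of this excess, so the problem resembles testing $N(0,(1+\eps)I_n)$ against $N(0,I_n)$. When $\eps\asymp n^{-1/2}$, the proof shows that a signed count of two-edge paths is an asymptotically optimal test.

\begin{rem}
Neither condition in \eqref{eq:A} can simply be deleted. If $q_1=q_2=1$, then $G_0\triangle G_t$ always has at most two vertices of odd degree, so the walker remains detectable at arbitrarily late times. If $t=1$ and $p=n^{-1/2}$ in the resampling case, then $\eps\sqrt n\to2$, although with high probability neither model changes any lamp.
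\end{rem}

\subsection{The Resampling Walk}

The three corollaries below are proven in Appendix~\ref{app:cor}. The first gives the phase diagram in the setting of \cite{LLZL}.

\begin{cor}\label{cor:phase}
Consider the resampling case with $0<p\le1/2$ and $t\ge n^{1+\eta}$.
\begin{enumerate}
\item[i.] If $p$ and $x$ are fixed and $t=\lfloor\frac18n^2(\log n+2\log\log n+x)\rfloor$, then
\[
\tv{\sW-\sI}\to\erf\big(e^{-x/2}/16\big).
\]
\item[ii.] Let $p=n^{-\alpha+o(1)}$ with $0\le\alpha<1/2$, and put $c_\alpha=\min\{1/8,(1-2\alpha)/4\}$. For fixed $\delta>0$, the distance tends to $1$ if $t\le(c_\alpha-\delta)n^2\log n$ and to $0$ if $t\ge(c_\alpha+\delta)n^2\log n$.
\item[iii.] If $p=o(n^{-1/2})$, the distance tends to $0$ uniformly in $t$.
\end{enumerate}
\end{cor}

\subsection{Arbitrary Initial Graphs and the Trace}

For fixed switching probabilities, the time at which the walker vanishes does not depend on the network. In particular, it is the same for block models and for real networks.

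\begin{cor}\label{cor:any}
Fix $q_1,q_2\in(0,1)$, and define $\sW$ and $\sI$ from an arbitrary deterministic graph $G_0$. Let $t=\frac1{8\kappa}n^2(\log n+2\log\log n+x_n)\ge n^{1+\eta}$. Then $\tv{\sW-\sI}$ tends to $1$ if $x_n\to-\infty$ and to $0$ if $x_n\to\infty$, uniformly in $G_0$.
\end{cor}

An observer who is shown exactly which pairs were crossed can detect the walker for twice as long.

\begin{cor}\label{cor:trace}
Let $\Gamma_t$ be the graph of pairs crossed by $L_0,\dots,L_t$. For $t\ge n^{1+\eta}$, the total variation distance between $\Gamma_t$ and $\ER(n,1-e^{-\lambda})$ is
\[
\erf\left(\frac{\lambda\sqrt n}{4(e^\lambda-1)}\right)+o(1).
\]
At $t=\lfloor\frac14n^2(\log n+2\log\log n+x)\rfloor$, with $x$ fixed, it tends to $\erf(e^{-x/2}/8)$.
\end{cor}

\noindent The walk needs $(1+o(1))n^2\log n$ steps to cross every pair, so this transition occurs at a quarter of the edge cover time.

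\section{Matching After the Walker Has Vanished}

At every density considered below, the walker vanishes before matching becomes difficult. The thresholds of Wu, Xu and Yu \cite{WXY} therefore carry over to the edgelighter. The proof is in Appendix~\ref{app:match}.

\begin{thm}\label{thm:match}
Consider the resampling case with $n^{-1}\log n\ll p\le1/2$. Fix $c>0$, and let
\[
\rho^*=\frac{\log n}{np(1-p)}+2\sqrt{\frac{\log n}{n}},\qquad t^*=\frac{n^2}{2}\log\frac1{\rho^*}.
\]
\begin{enumerate}
\item[i.] If $t\le t^*-cn^2$, some estimator achieves exact recovery. If $t\ge t^*+cn^2$, every estimator returns the true permutation with probability $o(1)$.
\item[ii.] Suppose also that $p\le n^{-1/2-c}$ and $t\ge\frac12n^2\log(np)+cn^2$. Then, for every estimator, the fraction of correctly matched vertices tends to $0$ in probability. In particular, $G_0$ and $G_t$ are $\beta$-anonymized for every fixed $\beta<1$.
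\end{enumerate}
\end{thm}

\noindent For fixed $p$, the critical correlation $\rho^*$ has the order conjectured in \cite{LLZL}. At $t=\lfloor t^*-cn^2\rfloor$ the estimator in part (i) is the GMP. At earlier times it first adds further noise, and we make no claim there about the GMP itself.

When $p=n^{-1+o(1)}$, part (ii) anonymizes the entire graph in $o(n^2\log n)$ steps, while the mixing time is $\Theta(n^2\log n)$ \cite[Lemma~1]{LLZL}. The separation between anonymization and mixing in \cite{LLZL} concerns one small community of a block model. Here it is global and needs no communities.

\begin{rem}
The transfer cannot be made by coupling the set of crossed pairs with its independent counterpart. For fixed $p$ and $t=t^*+O(n^2)$, Corollary~\ref{cor:trace} shows that these two sets are still at distance $1-o(1)$.
\end{rem}

\section{Conclusion and Discussion}

Seen through a pair of snapshots, edgelighter noise is governed by the single number $\eps$. Once $\eps$ is polynomially small, the noise is equivalent to independent noise with Gaussian vertex weights. The weights become undetectable when $\eps$ falls below $n^{-1/2}$. From then on, any high-probability guarantee for independent noise holds for the edgelighter as well, whether it concerns an optimal estimator or an efficient algorithm.

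Several questions remain. Our formula does not cover $t\le n^{1+o(1)}$, or the regime $\kappa\to2$ in which degree parities are almost conserved. It would also be useful to treat many snapshots at once. Finally, for walks with bottlenecks we expect the independent weights to be replaced by the free field of the walk, whose slow modes could keep the walker visible for longer. We have not proved this.

\appendix
\section{Appendix}

We first set up a slightly more general model. We then prove Lemma~\ref{lem:exact} and two comparison lemmas, and deduce the theorems. Throughout, $n$ is large and \eqref{eq:A} holds.

\subsection{Preliminaries}
\label{app:prelim}

\subsubsection*{Marked models}

Give the pairs i.i.d.\ marks $a_e$ from a finite set, with law $(\pi_a)$, independently of the visit counts $(N_e)$. Each mark has a rate $q_a\in[0,\min\{1,\kappa\}]$. Given the marks and counts, we observe $Y_e=(a_e,F_e)$, where independently
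\[
F_e\sim\Bern\big(q_{a_e}h(N_e)\big),\qquad h(k)=\frac{1-(1-\kappa)^k}{\kappa}.
\]
The edgelighter is the case of two marks, ``initially on'' and ``initially off'', with rates $q_1$ and $q_2$. There $F_e$ indicates that the lamp has changed. We prove Theorems~\ref{thm:structure} and~\ref{thm:main} for all marked models, with $\sW,\sI,\sH,\sP_\mu$ denoting laws of $Y=(Y_e)$ and with
\[
\eps=\frac{\lambda\rho^2}{r}\sum_a\frac{\pi_aq_a}{1-q_ar}.
\]
Let $\bar q=\sum_a\pi_aq_a$. We assume $\bar q>0$, as otherwise all the laws coincide and $\eps=0$. Since $\lambda\rho\le r\le\lambda$ and $1-q_ar\ge\rho$,
\begin{equation}\label{eq:epsbounds}
\bar q\rho^2\le\eps\le\bar q\,\frac{\kappa\lambda}{e^{\kappa\lambda}-1}\le\bar q .
\end{equation}
With $\gamma=\eta/2$, assumption \eqref{eq:A} gives
\begin{equation}\label{eq:h}
|h(k+1)-h(k)|=|1-\kappa|^k\le(1-\gamma\kappa)^k .
\end{equation}
When $\kappa\le1$ there is an equivalent description. Call each visit \emph{active} independently with probability $\kappa$. Then $F_e\sim\Bern(q_{a_e}/\kappa)$ if $e$ has an active visit, and $F_e=0$ otherwise.

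Let $C_0=6/\gamma$. Most of the argument takes place in the \emph{main range}
\begin{equation}\label{eq:main}
\kappa\lambda\le C_0\log n,\qquad \eps\le n^{-\eta},\qquad \kappa\ge n^{-3}.
\end{equation}
In this range $t\le n^6$. Note also that $n\lambda\ge2n^\eta$ by \eqref{eq:A}.

\subsubsection*{Small changes of the rates}

This part uses only the first two conditions in \eqref{eq:main}. Let $R(\mu)=(1-e^{-\kappa\mu})/\kappa$, so that $r=R(\lambda)$ and $R(\mu+d)=R(\mu)+e^{-\kappa\mu}R(d)$. If $N_e$ is Poisson$(\mu)$, then $Y_e$ has the law
\[
Q_\mu(a,1)=\pi_aq_aR(\mu),\qquad Q_\mu(a,0)=\pi_a\big(1-q_aR(\mu)\big).
\]
Write $Q=Q_\lambda$, and define the score $\ell(a,1)=\rho/r$, $\ell(a,0)=-q_a\rho/(1-q_ar)$. Then
\begin{equation}\label{eq:score}
\begin{gathered}
Q_{\lambda+d}=(1+R(d)\ell)\,Q,\qquad \E_Q\ell=0,\qquad \E_Q\ell^2=\eps/\lambda,\\
\|\ell\|_\infty\le\max\{1/\lambda,\kappa\}=\tO(1/\lambda).
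\end{gathered}
\end{equation}
For an array $\Delta$ with $\max_e|\Delta_e|=\tO(\sqrt{\lambda/n})$, put $\sI^\Delta=\bigotimes_e(1+\Delta_e\ell)Q$. The densities $1+\Delta_e\ell$ are uniformly $1+\tO((n\lambda)^{-1/2})=1+o(1)$, so this is a probability measure. Bounding the relative entropy of each coordinate by its $\chi^2$-divergence and using Pinsker's inequality, we obtain for two such arrays
\begin{equation}\label{eq:pinsker}
\tv{\sI^\Delta-\sI^{\Delta'}}^2\le\frac\eps\lambda\sum_e(\Delta_e-\Delta'_e)^2 .
\end{equation}

Let $g$ be as in Lemma~\ref{lem:exact}. Call $g$ \emph{typical} if $\|g\|_\infty\le\log n$ and $|\|g\|_2^2-n|\le n^{2/3}$, which holds with probability $1-o(1)$. Define
\[
\Delta_{uv}(g)=\sqrt{\lambda/n}\,(g_u+g_v)+g_ug_v/n,\qquad \sM=\E\big[\sI^{\Delta(g)}\mid g\text{ typical}\big].
\]

\begin{lem}\label{lem:perturb}
Uniformly over typical $g$ and over $\zeta$ with $\|\zeta-g\|_\infty\le n^{-1/2}\log n$, we have $\mu_e(\zeta)=\lambda+\tO(\sqrt{\lambda/n})$ for all $e$, and $\tv{\sP_{\mu(\zeta)}-\sI^{\Delta(g)}}=o(1)$. Consequently $\tv{\sH-\sM}=o(1)$.
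\end{lem}

\begin{proof}
Since $\|\zeta\|_\infty<\sqrt{n\lambda}$, we have $\mu_e(\zeta)=\lambda+\Delta_e(\zeta)$. Using $n^{-1/2}\le\sqrt\lambda$,
\[
\Delta_e(\zeta)=\tO(\sqrt{\lambda/n}),\qquad \Delta_e(\zeta)-\Delta_e(g)=\tO(\sqrt\lambda/n).
\]
Moreover $\kappa\sqrt\lambda=\tO(1)$, so $|R(\Delta_e(\zeta))-\Delta_e(\zeta)|\le\kappa\Delta_e(\zeta)^2=\tO(\sqrt\lambda/n)$. By \eqref{eq:score} and \eqref{eq:pinsker}, the squared distance is $\tO(\eps)=o(1)$. For the last claim, write $\zeta\sim N(0,I_n)$ as $g+\bar\zeta\one$ with $\bar\zeta\sim N(0,1/n)$.
\end{proof}

\subsubsection*{The extreme ranges}

\begin{lem}\label{lem:extreme}
If $\kappa\lambda>C_0\log n$ or $\kappa<n^{-3}$, then $\eps\sqrt n=o(1)$, and $\sW,\sI,\sH$ are within $o(1)$ of one another in total variation.
\end{lem}

\begin{proof}
The bound on $\eps$ follows from \eqref{eq:epsbounds} and $\bar q\le\min\{1,\kappa\}$.

Suppose that $\kappa\lambda>C_0\log n$. Given the counts, $Y$ is within $\sum_e(1-\gamma\kappa)^{N_e}$ of the product law in which $F_e\sim\Bern(q_{a_e}/\kappa)$. As noted in \cite{FKMP,LLZL}, the $\lceil t/2\rceil$ steps $(L_{2i},L_{2i+1})$ are independent. Hence under $\sW$,
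\[
\E(1-\gamma\kappa)^{N_e}\le(1-2\gamma\kappa/n^2)^{t/2}\le\rho^{\gamma/2}\le n^{-3}.
\]
The bound $\rho^{\gamma/2}$ also holds for a Poisson count with mean at least $\lambda/2$. This covers $\sI$, and it covers $\sH$ outside an event of probability $o(1)$.

Now suppose that $\kappa\lambda\le C_0\log n$ and $\kappa<n^{-3}$, so that $t\kappa^2=o(1)$. With probability at least $1-t\kappa^2$, no two consecutive steps are active. Given such a set of active times, the active steps are independent and uniform on $V^2$. Their number is binomial, and its law is within $t\kappa^2$ of Poisson$(t\kappa)$. Thus $\tv{\sW-\sI}\le2t\kappa^2$. Finally, \eqref{eq:pinsker} gives $\tv{\sM-\sI}^2=\tO(\eps n)=o(1)$, and Lemma~\ref{lem:perturb} handles $\sH$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exact}}
\label{app:exact}

Call a sequence in $V^{2t}$ \emph{even} if each vertex $u$ appears in it an even number $D_u$ of times. The glued model produces only even sequences. The probability of each is proportional to the number of gluings compatible with it, which is $\prod_u(D_u-1)!!$.

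The variable $y=\sqrt{2T}=n^{-1/2}\sum_ux_u$ has density proportional to $y^{2t}e^{-y^2/2}$ on $(0,\infty)$. So $x$ has density proportional to $e^{-\|x\|^2/2}(\sum_ux_u)^{2t}$ on $\{\sum_ux_u>0\}$. Summing over signs, $w=(|x_u|)$ has density proportional to $e^{-\|w\|^2/2}Z(w)$ on $(0,\infty)^n$, where
\[
Z(w)=2^{-n}\sum_{\sigma\in\{\pm1\}^n}\Big(\sum_u\sigma_uw_u\Big)^{2t}=\sum_{(v_i)\text{ even}}\ \prod_{i=1}^{2t}w_{v_i}.
\]
Given $x$, an even sequence has probability $\prod_iw_{v_i}/Z(w)$. Its unconditional probability is therefore proportional to $\prod_u\int_0^\infty w^{D_u}e^{-w^2/2}\,dw$, and hence to $\prod_u(D_u-1)!!$. \qed

\subsection{Proof of Theorem~\ref{thm:structure}}
\label{app:structure}

We first show that the gluing cannot be seen.

\begin{lem}\label{lem:glue}
In the main range, the law of $Y$ obtained by taking $(N_e)$ to be the edge multiplicities of the glued multigraph is within $o(1)$ of $\sW$.
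\end{lem}

\begin{proof}
Perform the gluings one at a time. When $j$ open strands remain, a given free end closes a cycle with probability $1/(2j-1)$. So the number $J$ of cycles satisfies $\E J\le1+\log t=O(\log n)$, and $J\le n$ with probability $1-o(1)$.

Condition on the cycle lengths, with $J\le n$. We may construct the glued multigraph by cutting $L_0,\dots,L_{t-1}$ into consecutive blocks of these lengths and closing each block into a cycle. Relative to the walk, this deletes $J$ steps and adds $J$ others. Call these $2J$ steps \emph{exceptional}, and let $N^0_e$ count the visits to $e$ made by the steps that the two models share.

Use the same marks in both models and couple each $F_e$ optimally. By \eqref{eq:h}, the probability of any disagreement is at most
\[
\bar q\ \E\sum_{f}(1-\gamma\kappa)^{N^0_{e(f)}},
\]
where $f$ ranges over the exceptional steps with distinct endpoints and $e(f)$ is the pair that $f$ visits. Fix $f$ and condition on its two endpoints. At least $t/2-J-2\ge t/4$ of the steps $(L_{2i},L_{2i+1})$ are shared and involve neither of these two variables. They are independent, and each visits $e(f)$ with probability $2/n^2$. The term for $f$ thus has expectation at most $(1-2\gamma\kappa/n^2)^{t/4}\le\rho^{\gamma/4}$. By \eqref{eq:epsbounds},
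\[
\bar q\rho^{\gamma/4}\le(\bar q\rho^2)^{\gamma/8}\le\eps^{\gamma/8}.
\]
The distance is therefore at most $2\eps^{\gamma/8}\E J+o(1)=o(1)$.
\end{proof}

Next we remove the parity constraint and the fixed length together.

\begin{lem}\label{lem:cond}
In the main range, consider a multigraph whose pairs and loops have independent Poisson multiplicities, with means summing to $t$. Suppose that the means of the pairs satisfy $\mu_e=\lambda+\tO(\sqrt{\lambda/n})$ uniformly. Let $|N|$ be the total number of edges, and let $\mathcal E$ be the event that $|N|=t$ and all degrees are even, with loops counted twice. Then the law of $Y$ given $\mathcal E$ is within $o(1)$ of $\sP_\mu$.
\end{lem}

\begin{proof}
\emph{Step 1: a single-pair bound.} For $|z|=1$ put $\phi_e(z)=\sum_y|\E[z^{N_e};Y_e=y]|\le1$. We claim that
\begin{equation}\label{eq:phi}
\phi_e(e^{i\theta})\le\exp(-c\lambda\theta^2/\log n),\qquad|\theta|\le\pi .
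\end{equation}
Here and in the rest of this proof, $c>0$ depends only on $\eta$ and may change from line to line. Note that $\mu_e=(1+o(1))\lambda$.

If $\kappa\le1/2$, the number of inactive visits is Poisson$((1-\kappa)\mu_e)$, and it is independent of the active count and $Y_e$ jointly. So $\phi_e(e^{i\theta})\le\exp(-\mu_e(1-\cos\theta)/2)$, which gives \eqref{eq:phi}.

If $\kappa>1/2$, then $\lambda\le2C_0\log n$. Let $p_k=\PP(N_e=k)$ and $b_k(y)=\PP(N_e=k,Y_e=y)$. For $b,b'\ge0$,
\[
|b+e^{i\theta}b'|\le b+b'-(2-|1+e^{i\theta}|)\min\{b,b'\}\le b+b'-\tfrac15\theta^2\min\{b,b'\}.
\]
Group the terms of $\sum_ke^{ik\theta}b_k(y)$ into consecutive couples in each of the two possible ways, and average the two resulting bounds. The laws of $Y_e$ given $N_e=k$ and given $N_e=k+1$ are at distance $\bar q|1-\kappa|^k$, so summing over $y$ gives
\[
\phi_e(e^{i\theta})\le1-\frac{\theta^2}{10}\sum_{k\ge0}\min\{p_k,p_{k+1}\}\big(1-\bar q|1-\kappa|^k\big).
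\]
If $\lambda\le1$, then $\bar q\le e^4\eps\le1/2$ by \eqref{eq:epsbounds}, and the term $k=0$ is at least $c\lambda$. If $\lambda>1$, the terms with $k\ge1$ sum to at least $\eta\sum_{k\ge1}\min\{p_k,p_{k+1}\}\ge c$. Indeed, the last sum is a positive continuous function of $\mu_e\in[1/2,\infty)$ that tends to $1$ at infinity. As $\min\{\lambda,1\}\ge\lambda/(2C_0\log n)$, this proves \eqref{eq:phi}.

\emph{Step 2: Fourier inversion.} For $S\subseteq V$, let $N(S)$ be the number of edges between $S$ and $V\setminus S$, and put
\[
m_{S,\theta}(y)=\E\big[e^{i\theta|N|}(-1)^{N(S)};\,Y=y\big].
\]
The indicator that all degrees are even equals $2^{-n}\sum_S(-1)^{N(S)}$. Hence
\begin{equation}\label{eq:fourier}
2^{n-1}\PP(Y=y,\mathcal E)=\frac12\sum_{S\subseteq V}\int_{-\pi}^{\pi}e^{-it\theta}m_{S,\theta}(y)\,\frac{d\theta}{2\pi}.
\end{equation}
By independence, $\|m_{S,\theta}\|_1\le\prod_e\phi_e(\pm e^{i\theta})$, with the minus sign for the pairs that cross the cut.

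Let $k=\min\{|S|,n-|S|\}\ge1$. At least $kn/5$ pairs cross the cut, and at least $kn/5$ do not. One of $\pm e^{i\theta}$ has argument at least $\pi/2$ in absolute value, so \eqref{eq:phi} gives $\|m_{S,\theta}\|_1\le\exp(-ckn\lambda/\log n)$. These sets contribute to \eqref{eq:fourier} a total $\ell^1$ norm of at most
\[
\sum_{k\ge1}n^k\exp(-ckn^\eta/\log n)=o(t^{-1/2}).
\]

\emph{Step 3: the sets $\emptyset$ and $V$.} These two contribute equally. Let $\chi(\theta)=\E e^{i\theta|N|}$. We compare $m_{\emptyset,\theta}$ with $\chi(\theta)\sP_\mu$, whose inverse transform at $t$ is $\PP(|N|=t)\sP_\mu$. Put $\theta_0=t^{-1/2}\log^2n$. For $\theta_0<|\theta|\le\pi$, \eqref{eq:phi} gives
\[
|\chi(\theta)|\le\|m_{\emptyset,\theta}\|_1\le\exp(-c\log^3n)=o(t^{-1/2}).
\]

For $|\theta|\le\theta_0$, write $z=e^{i\theta}$ and extend the formula for $Q_\mu$ to complex $\mu$. The Poisson series gives $\E[z^{N_e};Y_e=y]=e^{\mu_e(z-1)}Q_{\mu_ez}(y)$, so $m_{\emptyset,\theta}=\chi(\theta)\bigotimes_eQ_{\mu_ez}$. Since $e^{-\kappa\mu_e}=(1+o(1))\rho$ and $\kappa\mu_e|\theta|=o(1)$,
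\[
|R(\mu_ez)-R(\mu_e)|=e^{-\kappa\mu_e}|R(\mu_e(z-1))|\le2\rho\lambda|\theta|.
\]
Also $Q_{\mu_ez}-Q_{\mu_e}=\rho^{-1}(R(\mu_ez)-R(\mu_e))\,\ell Q$ and $Q_{\mu_e}\ge Q/2$. Summing over the support of $Q$,
\[
\sum_y\frac{|Q_{\mu_ez}(y)-Q_{\mu_e}(y)|^2}{Q_{\mu_e}(y)}\le8\eps\lambda\theta^2 .
\]
Each $Q_{\mu_ez}$ has total mass one, so the Cauchy--Schwarz inequality gives
\[
\Big\|\bigotimes_eQ_{\mu_ez}-\sP_\mu\Big\|_1^2\le(1+8\eps\lambda\theta^2)^{\binom n2}-1\le e^{8\eps t\theta_0^2}-1=\tO(\eps).
\]
These values of $\theta$ thus contribute an error of $\tO(\sqrt{\eps/t})=o(t^{-1/2})$.

We have shown that $2^{n-1}\PP(Y=\cdot\,,\mathcal E)$ is within $o(t^{-1/2})$ of $\PP(|N|=t)\sP_\mu$ in $\ell^1$. Since $\PP(|N|=t)\sim(2\pi t)^{-1/2}$, normalizing proves the lemma.
\end{proof}

We can now prove the theorem. By Lemma~\ref{lem:extreme} we may work in the main range, and by Lemmas~\ref{lem:glue} and~\ref{lem:exact} we may generate the counts from $(T,g)$. With probability $1-o(1)$, $g$ is typical and $|T-t|\le\sqrt t\log n$. Fix such $(T,g)$ and put $\zeta=\sqrt{t/T}\,g$. Then all $x_u$ are positive, $\|\zeta-g\|_\infty\le n^{-1/2}\log n$, and
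\[
\frac{x_u}{\sum_vx_v}=\frac1n\Big(1+\frac{\zeta_u}{\sqrt{n\lambda}}\Big).
\]
A Poisson$(t)$ number of edges, with endpoints drawn independently from this distribution, gives independent Poisson multiplicities whose means on pairs are $\mu_e(\zeta)$. Conditioning on $\mathcal E$ yields the multigraph of Lemma~\ref{lem:exact}. By Lemmas~\ref{lem:cond} and~\ref{lem:perturb}, the law of $Y$ given $(T,g)$ is uniformly within $o(1)$ of $\sI^{\Delta(g)}$. Averaging, we obtain
\begin{equation}\label{eq:WM}
\tv{\sW-\sM}=o(1)\quad\text{in the main range.}
\end{equation}
Together with $\tv{\sH-\sM}=o(1)$, this completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

By passing to subsequences, it suffices to consider parameters with $\eps\sqrt{n/2}\to s\in[0,\infty]$ and to show that the distance tends to $2\Phi(s/2)-1$. Suppose first that $s<\infty$. By Lemma~\ref{lem:extreme} and \eqref{eq:WM}, we may assume \eqref{eq:main} and replace $\sW$ by $\sM$. Let $\Lambda=d\sM/d\sI$. As in small subgraph conditioning \cite{Ja}, we bound the second moment of $\Lambda$ and then exhibit a statistic that accounts for all of it.

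\subsubsection*{The second moment}

Let $g,g'$ be independent and conditioned to be typical. Write $\Delta=\Delta(g)$, $\Delta'=\Delta(g')$ and $X=\langle g,g'\rangle$. By \eqref{eq:score},
\[
\E_\sI\Lambda^2=\E\prod_e\Big(1+\frac\eps\lambda\Delta_e\Delta'_e\Big)\le\E\exp\Big(\frac\eps\lambda\sum_e\Delta_e\Delta'_e\Big),
\]
since every factor is positive. Because $g,g'\perp\one$, the sum over all ordered $(u,v)\in V^2$ is
\[
\sum_{u,v}\Delta_{uv}\Delta'_{uv}=2\lambda X+X^2/n^2 .
\]
The diagonal contributes $O(\lambda)$, as $|\Delta_{uu}|\le3\sqrt{\lambda/n}\,|g_u|$. Using $|X|\le2n$,
\[
\frac\eps\lambda\sum_e\Delta_e\Delta'_e=\eps X+\frac{\eps X^2}{4t}+O(\eps)\le\eps X+n^{-\eta}\eps|X|+O(\eps).
\]
We may now drop the conditioning on $g,g'$ at the cost of a factor $1+o(1)$. For every fixed real $b$, we then have $\E e^{b\eps X}=(1-b^2\eps^2)^{-(n-1)/2}\to e^{b^2s^2}$. By uniform integrability,
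\begin{equation}\label{eq:second}
\limsup\E_\sI\Lambda^2\le e^{s^2}.
\end{equation}
This settles the case $s=0$.

\subsubsection*{The signed count of two-edge paths}

Let $0<s<\infty$. Write $e\sim f$ if the pairs $e,f$ share exactly one vertex. For an array $\xi$, define
\[
U(\xi)=\sqrt2\,n^{-3/2}\sum_{\{e,f\}:\,e\sim f}\xi_e\xi_f .
\]

\begin{lem}\label{lem:clt}
Let $(\xi_e)$ be independent and centered, with $\E\xi_e^2=1+o(1)$ uniformly and $\E\xi_e^4\le B=o(n^{3/2})$. Then $U(\xi)\Rightarrow N(0,1)$.
\end{lem}

\begin{proof}
Order the pairs. Then $U(\xi)$ is the sum of the martingale differences
\[
d_e=\sqrt2\,n^{-3/2}\xi_e\sum_{f<e,\,f\sim e}\xi_f,
\]
and $\sum_e\E d_e^4=O(n^{-4}B(n^2+nB))=o(1)$. The sum of the conditional variances has the form $2n^{-3}\sum_{f,f'}c_{ff'}\xi_f\xi_{f'}$, with $c_{ff'}=O(n)$ if $f\cap f'\ne\emptyset$ and $c_{ff'}=O(1)$ otherwise. Its mean tends to $1$, because there are $n(n-1)(n-2)/2$ two-edge paths. Its variance is $O(n^{-6}(n^4B+n^5+n^4))=o(1)$. The martingale central limit theorem \cite[Corollary~3.1]{HH} applies.
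\end{proof}

Take $\xi_e=\sqrt{\lambda/\eps}\,\ell(Y_e)$ and $U=U(\xi)$. By \eqref{eq:score}, $\xi_e^2=\tO(1/(\eps\lambda))=\tO(n^{3/2-\eta})$, which supplies the fourth moment bound. So $U\Rightarrow N(0,1)$ under $\sI$.

Under $\sI^{\Delta(g)}$ with $g$ typical, the $\xi_e$ are independent. They have variances $1+o(1)$ and means $\psi_e=\sqrt{\eps/\lambda}\,\Delta_e=\tO(\sqrt{\eps/n})$. Thus $U(\xi-\psi)\Rightarrow N(0,1)$. Since $\sum_{v\in V}\Delta_{uv}=\sqrt{\lambda n}\,g_u$, the bound on $\Delta_{uu}$ gives
\[
\Psi_u:=\sum_{v\ne u}\psi_{uv}=\sqrt{\eps n}\,g_u\big(1+O(1/n)\big).
\]
Expanding the quadratic form,
\[
U=U(\xi-\psi)+\sqrt2\,n^{-3/2}\sum_{\{u,v\}}(\Psi_u+\Psi_v-2\psi_{uv})(\xi_{uv}-\psi_{uv})+U(\psi).
\]
The middle term is centered and has variance $\tO(\eps)=o(1)$. The last term is
\[
\sqrt2\,n^{-3/2}\Big(\frac12\sum_u\Psi_u^2-\sum_e\psi_e^2\Big)=(1+o(1))\,\eps\sqrt{n/2}\to s.
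\]
These estimates are uniform over typical $g$, so $U\Rightarrow N(s,1)$ under $\sM$.

For $K>0$ let $f_K(x)=\min\{K,e^{sx-s^2/2}\}$, which is bounded and continuous, and let $\omega\sim N(0,1)$. By \eqref{eq:second} and the two limit laws,
\[
\limsup\E_\sI\big(\Lambda-f_K(U)\big)^2\le e^{s^2}-2\E f_K(\omega+s)+\E f_K(\omega)^2 .
\]
As $K\to\infty$, the right side tends to $e^{s^2}-2e^{s^2}+e^{s^2}=0$. Therefore
\[
\tv{\sM-\sI}=\tfrac12\E_\sI|\Lambda-1|\to\tfrac12\E\big|e^{s\omega-s^2/2}-1\big|=2\Phi(s/2)-1 .
\]
The event $\{U>s/2\}$ attains this value in the limit.

\subsubsection*{The case $s=\infty$}

Fix $K>0$. Keep each $Y_e$ independently with probability $K/(\eps\sqrt n)$, and otherwise replace it by $(*,0)$, where $*$ is a new mark with rate $0$. This map sends $\sW$ and $\sI$ to the corresponding laws of a marked model with the same $\kappa$ and $t$ and with visibility $K/\sqrt n$. Total variation cannot increase under the map, so the case already proven gives $\liminf\tv{\sW-\sI}\ge\erf(K/4)$. Let $K\to\infty$. \qed

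\subsection{Proofs of Corollaries~\ref{cor:phase}--\ref{cor:trace}}
\label{app:cor}

In the resampling case, $\kappa=1$ and $\rho=e^{-\lambda}$. For $p\le1/2$, equation \eqref{eq:eps} becomes
\begin{equation}\label{eq:resample}
\eps=\frac{\lambda\rho^2(1+\rho)\,p(1-p)}{(1-\rho)\,(p+(1-p)\rho)\,(1-p+p\rho)}\asymp(1+\lambda)\,\rho\,\min\{p,\rho\},
\end{equation}
with absolute implied constants. In part (i) of Corollary~\ref{cor:phase}, $\eps\sim\lambda\rho^2\sim e^{-x/2}/(4\sqrt n)$. The right side of \eqref{eq:resample} decreases in $t$, and at $t\sim cn^2\log n$ it equals $n^{-2c-\max\{\alpha,2c\}+o(1)}$. The exponent crosses $-1/2$ at $c=c_\alpha$, which gives part (ii). Part (iii) follows from $\eps=O(p)$.

For Corollary~\ref{cor:any}, consider the two models with a single mark, of rate $q=\max\{q_1,q_2\}$ or $q=\min\{q_1,q_2\}$, and with the given $\kappa$. The probability that $e$ changes, given $N_e$, is proportional to its rate. So independently deleting changes, with probabilities depending on $e$, maps the first model to the model started from $G_0$, and maps the latter to the second model. The same maps work for $\sW$ and $\sI$. The distance for $G_0$ thus lies between the distances for the two single-mark models. Both have visibility
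\[
\frac{\lambda\rho^2q}{r(1-qr)}\asymp(1+\lambda)\rho^2=\frac{(1+\lambda)\,e^{-x_n/2}}{\sqrt n\,\log n}.
\]
This is $\omega(n^{-1/2})$ if $x_n\to-\infty$ and $o(n^{-1/2})$ if $x_n\to\infty$.

For Corollary~\ref{cor:trace}, take $p=q_1=0$ and $q_2=1$. Then $G_t=\Gamma_t$ and $\eps=\lambda/(e^\lambda-1)$. At the stated time, $\eps\sqrt n\to e^{-x/2}/2$. \qed

\subsection{Proof of Theorem~\ref{thm:match}}
\label{app:match}

We use two results of \cite{WXY}. They concern two graphs obtained by independently keeping each edge of a parent $\ER(n,p_0)$ with probability $s_0$. Let $(P_{ab})_{a,b\in\{0,1\}}$ be the joint law of the two indicators of a pair, and fix $\delta>0$.
\begin{enumerate}
\item[(a)] \cite[Theorem~4]{WXY}. Let $\varphi=\sqrt{P_{00}P_{11}}-\sqrt{P_{01}P_{10}}$. If $n\varphi^2\ge(1+\delta)\log n$, the GMP achieves exact recovery. If $n\varphi^2\le(1-\delta)\log n$, every estimator returns the true permutation with probability $o(1)$.
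\item[(b)] \cite[Theorem~3]{WXY}. If $p_0=n^{-\Omega(1)}$, $np_0=\omega(\log^2n)$ and $np_0s_0^2\le1-\delta$, then for every estimator the fraction of correctly matched vertices tends to $0$ in probability.
\end{enumerate}
The law $\sI$ has this form with $s_0=p+(1-p)\rho$ and $p_0=p/s_0$.

\emph{Monotonicity in time.} Let $t<t'$ with $t'/n^2\to\infty$. Given the shuffled copy of $G_t$, run an edgelighter on it for $t'-t$ steps from a fresh uniform vertex. This requires no knowledge of the shuffle. The resulting visits differ from those of a walk of length $t'$ in one deleted and one added step. By the coupling in Lemma~\ref{lem:glue}, the resulting graphs and the shuffle have a joint law within $2\exp(-\gamma t'/(2n^2))=o(1)$ of their joint law at time $t'$. So any estimator for time $t'$ gives one for time $t$ with the same performance, up to $o(1)$. It therefore suffices to prove each assertion at its extreme time.

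\emph{Part (i).} Let $t_-=\lfloor t^*-cn^2\rfloor$ and $t_+=\lceil t^*+cn^2\rceil$. Since $\rho^*\to0$, we have $t_\pm/n^2\to\infty$, and $\rho\sim e^{\mp2c}\rho^*$ at time $t_\pm$. If $p\ge\sqrt{\log n/n}$, then $\rho\asymp\sqrt{\log n/n}$, and otherwise $\rho\asymp\log n/(np)$. In both cases \eqref{eq:resample} gives $\eps=O(n^{-1}\log^2n)$. By Theorem~\ref{thm:main}, we may replace $\sW$ by $\sI$.

Put $\nu=p(1-p)$. Under $\sI$ we have $P_{01}=P_{10}=\nu(1-\rho)$ and $P_{00}P_{11}-P_{01}^2=\rho\nu$. Hence
\[
\rho=\varphi^2/\nu+2\varphi(1-\rho).
\]
Writing $\varphi=b\sqrt{\log n/n}$, we see that $\rho/\rho^*$ is a weighted average of $b^2$ and $b(1-\rho)$. Thus $b^2\ge e^{2c}-o(1)$ at $t_-$ and $b^2\le e^{-2c}+o(1)$ at $t_+$. Now apply (a).

\emph{Part (ii).} Let $t=\lceil\frac12n^2\log(np)+cn^2\rceil$. By Corollary~\ref{cor:phase}(iii), we may again replace $\sW$ by $\sI$. Since $np^2\le n^{-2c}$, we have $s_0\sim\rho\sim e^{-2c}/(np)$. Hence
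\[
p_0\asymp np^2\le n^{-2c},\qquad np_0\asymp(np)^2=\omega(\log^2n),\qquad np_0s_0^2\to e^{-2c}<1,
\]
and (b) applies. Finally, at this or any later time, taking the estimator to be a uniformly chosen solution of the GMP gives $\beta$-anonymization. \qed

\end{document}
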